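# Exact Convergence of Sparse Federated Adam via a Balanced Shared Sparse Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedAdam-SSM (Deng et al., 2024), devices run Adam locally and upload their model and moment updates on one shared sparse mask (SSM). Its convergence bound contains a term that does not decay, and we show that no vanishing bound is possible for its Top-$k$ mask. We then design a balanced mask that removes the error floor while leaving the Adam steps, the transmitted values, the aggregation rule and the uplink budget unchanged. For all fixed decay rates $\beta_1,\beta_2\in[0,1)$, every offset $\epsilon>0$ and every sparsification ratio, the mean squared gradient norm on non-convex losses is at most
$$4\sqrt{\frac{2\rho\Delta_F\sigma_l^2}{NBLT}}+\mathcal O\Big(\frac{\ln^2T}{T}\Big).$$
Here $N$ devices take $L$ local steps with mean batch size $B$ in each of $T$ rounds, $\rho$ is the smoothness constant, $\Delta_F$ is the initial gap and $\sigma_l^2$ is the sampling variance. The leading term does not depend on the sparsification ratio, dimension, heterogeneity, gradient bound or Adam hyperparameters. Dense FedAdam can fail under the same assumptions. The remainder grows exponentially in $L$, and we prove that no mask can avoid this in general.

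## I. Introduction

Federated learning (FL) trains a model on data that stay on many devices. Its cost has two main sources. 1) *The number of rounds*, which practitioners reduce by taking several local Adam steps per round. 2) *The uplink traffic*, which triples when Adam's two moment estimates are averaged along with the model.

Deng et al. [1] address both with FedAdam-SSM. Each device sparsifies its three updates with one mask, formed by the $k$ largest entries of its model update. Their main convergence result, [1, Theorem 2], bounds the average of $\|\nabla F(W^t)\|^2$ in dimension $d$ when all gradient entries are at most $G$ in magnitude.

For learning rates $\eta\le1$, the part of that bound that is independent of $T$ exceeds $6dG^2$, whereas $\|\nabla F\|^2\le dG^2$ holds everywhere. The rate $\mathcal O(1/\sqrt T)$ in [1, Proposition 2] omits this part. We show that a different mask attains that rate. Our contributions are the following.

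1. **Balanced mask.** Each device tracks how much descent it still owes and uses this balance only to select coordinates. A transfer rule accounts for the momentum that devices share. No extra communication is needed.
2. **Deviation bound.** The global model stays within root-mean-square distance $\mathcal O(\eta\ln(1/\eta))$ of a centralized reference sequence, uniformly in time (**Theorem 1**).
3. **Convergence analysis.** We prove a bound with no error floor for all fixed Adam hyperparameters (**Theorem 2**). Up to an absolute constant, its leading term is that of uncompressed mini-batch SGD (**Proposition 2**).
4. **Limits of other masks.** We bound the floor of the Top-$k$ mask from both sides (**Proposition 1**). We also show that dense uploads fail, and that every mask can need exponentially many rounds in $L$ (**Proposition 3**).

Section II discusses earlier work and Section III fixes the setting. Section IV defines the mask, Section V analyzes its design, and Section VI gives the rates. Section VII concludes. All proofs are in the supplementary material.

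## II. Significance and Related Work

Three lines of research bear on these results.

### A. Sparse Federated Learning

Local Top-$k$ messages can cancel or point in a wrong direction [2], [3]. Error feedback repairs this by adding a residual to the transmitted values [4], [5]. For local SGD with control variates and momentum, SCAFCOM [6] has a leading term free of compression and heterogeneity, and does not need bounded gradients. These analyses do not cover local Adam steps.

We borrow the residual and the virtual sequence from error feedback. Keeping a running sum small through discrete choices is also the idea behind gradient balancing [7]. Our exponential drift argument follows Hajek [8].

### B. Adaptive Optimizers

Adam with fixed decay rates can fail even on one machine [9]. AMSGrad [9] and ADOPT [10] change the recursion. The unchanged recursion reaches a neighborhood of stationarity when $\beta_2$ is large enough [11].

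In FL, device-dependent denominators add a second bias, which has been treated by rescaling or amending the updates [12], [13]. Cautious optimizers [14] mask coordinates by comparing the update with the current gradient, but cautious Adam can also fail [15].

### C. Communication-efficient FedAdam

The compressed methods of [16], [17] run SGD on the devices and adapt only at the server. The closest guarantees for local Adam steps are compared below.

| Result | Data | Uplink | Condition on $1-\beta_2$ | Dominant term |
|---|---|---|---|---|
| [1, Theorem 2] | heterogeneous | sparse | none | a constant above $6dG^2$ |
| Local Adam [18] | identical | dense | $\tilde{\mathcal O}(L^{-3/2}T^{-1/2})$ | $\tilde{\mathcal O}((NLT)^{-1/2})$ |
| LoDAdaC [19] | heterogeneous | compressed | $\mathcal O((LT)^{-1/2})$ | stated as $\mathcal O((NLT)^{-1/2})$, treating $\epsilon,G$ as constants |
| This paper | heterogeneous | sparse | none | $4\sqrt{2\rho\Delta_F\sigma_l^2/(NBLT)}$ |

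The analysis in [18] uses clipping instead of a gradient bound, and DES-LOC [20] extends it to separate synchronization periods. LoDAdaC is decentralized and uses a delayed denominator. All three require $\beta_2\to1$ as the horizon grows.

We know of no earlier proof of exact convergence for unmodified local Adam steps with plain averaging at an arbitrary fixed $\beta_2$.

## III. Preliminaries and Background

### A. FedAdam-SSM

Device $n$ has loss $F_n(w)=\mathbb E_{\xi\sim\mathcal D_n}f(w,\xi)$ and draws independent mini-batches of $B_n$ independent samples. Put $B=\frac1N\sum_nB_n$ and $p_n=B_n/(NB)$. The objective is $F=\sum_np_nF_n$, which is that of [1] when batch sizes are proportional to dataset sizes. We assume $F(W^0)-\inf F\le\Delta_F$ for some $\Delta_F\in(0,\infty)$.

Vector operations are coordinatewise, and $x_\pm=\max\{\pm x,0\}$. We write $\mathbb E_t$ for expectation given everything before round $t$, and omit $t$ from local variables.

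The global state is $(W^t,M^t,V^t)$, with $M^0=V^0=0$. Each device starts from this state and, for $l=1,\dots,L$, computes
$$
\begin{aligned}
m_n^l&=\beta_1m_n^{l-1}+(1-\beta_1)g_n^l,\\
v_n^l&=\beta_2v_n^{l-1}+(1-\beta_2)(g_n^l)^2,\\
w_n^l&=w_n^{l-1}-\eta\,m_n^l/\sqrt{v_n^l+\epsilon},
\end{aligned}\tag{1}
$$
where $g_n^l$ is the gradient of its $l$-th mini-batch at $w_n^{l-1}$. Let $\Delta W_n,\Delta M_n,\Delta V_n$ be the changes over these $L$ steps.

The device chooses a mask $S_n\in\{0,1\}^d$ with at most $k$ ones. The server computes
$$
\Delta\hat Z=\sum_np_nS_n\Delta Z_n,\qquad Z^{t+1}=Z^t+\Delta\hat Z,\qquad Z\in\{W,M,V\},\tag{2}
$$
and broadcasts the three aggregates. The sparsification ratio is $\alpha=k/d$.

The masks in [1] have exactly $k$ ones. Allowing fewer stays within the budget of $3kq+d$ bits per device and round, for $q$-bit numbers. As in [1], rounding is ignored.

### B. Assumptions and Notation

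We use the assumptions of [1].

**Assumption 1.** Each $\nabla F_n$ is $\rho$-Lipschitz.

**Assumption 2.** $\|\nabla f(w,\xi)\|_\infty\le G$ for all $w$ and $\xi$.

**Assumption 3.** (a) Sample gradients are unbiased, with $\mathbb E\|\nabla f(w,\xi)-\nabla F_n(w)\|^2\le\sigma_l^2$. (b) $\|\nabla F_n(w)-\nabla F(w)\|\le\sigma_g$.

Part (b) is needed only for the Top-$k$ mask. Define
$$
\tau=\frac{\eta}{\sqrt\epsilon},\qquad \kappa=\sqrt{1+\frac{G^2}{\epsilon}},\qquad b=\frac{\beta_1}{1-\beta_1},\qquad \varrho=\rho\tau LG\sqrt d.\tag{3}
$$
Each entry of $M^{t+1}$ is a convex combination of the corresponding entries of $M^t$ and of the uploaded $m_n^L$. The same holds for $V^{t+1}$. By induction, for any masks, all first moments lie in $[-G,G]$ and all second moments lie in $[0,G^2]$. Hence
$$
-\Delta W_n=\sum_{l=1}^L\tau_lm_n^l,\qquad \tau_l:=\frac{\eta}{\sqrt{v_n^l+\epsilon}}\in\Big[\frac\tau\kappa,\tau\Big],\qquad |w_n^l-W^t|\le\tau LG.\tag{4}
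$$
In particular, within a round each $\nabla F_n$ stays within distance $\varrho$ of $\nabla F_n(W^t)$.

## IV. FedAdam-SSM with a Balanced Mask

Each device keeps a *balance* $e_n$, which records the descent requested by its gradients minus the descent credited to it. It uploads a coordinate only when the upload counts against that balance.

Shared momentum complicates this. If $M^t$ opposes a device's gradients, all of that device's updates may point the wrong way. We therefore also credit a device for cancelling opposing momentum. An equal and opposite *transfer* goes to the devices that last uploaded in the other direction. They divide it according to *shares* $h_n^\pm$.

Set
$$
\beta=\begin{cases}\beta_1,&\beta_1>0,\\ 1/(2\kappa),&\beta_1=0,\end{cases}\qquad c=(1-\beta)\beta^{L-1},\qquad \gamma=\frac{\alpha c\,\tau}{8\kappa},\qquad \nu=\rho\gamma.\tag{5}
$$
Let $A^t\in[a_0,1]^d$, with $a_0>0$, be a common scaling known at the start of round $t$. The default is $A^t=1$. The choice $A^t=\sqrt{\epsilon/(V^t+\epsilon)}$, with $a_0=1/\kappa$, keeps Adam's coordinate scaling in the requested descent.

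**Algorithm 1 (balanced mask).** Initialize $e_n^0=0$ and $h_n^+=h_n^-=1$ in $\mathbb R^d$. In round $t$:

1. All devices obtain the same fresh uniform sign $s\in\{+1,-1\}$ from a shared seed.
2. Device $n$ runs (1). It also computes $\bar g_n$, the average gradient of the same $L$ mini-batches at $W^t$.
3. It computes its transfer $\chi_n$ and its credit $r_n$:
$$
\chi_n=\tau b\,s\,\Delta M_n\,\mathbf 1\{sM^t<0\},\qquad r_n=-s\,\Delta W_n+\chi_n.\tag{6}
$$
4. A coordinate is *eligible* if it satisfies all of the following:
   - (C1) $s\,e_n^t>0$;
   - (C2) $r_n>0$;
   - (C3) $s\,m_n^L\ge\min\{sM^t,0\}$, or $\beta_1=0$.

   The mask $S_n$ selects all eligible coordinates if there are at most $k$, and otherwise a uniformly random $k$ of them.
5. The server applies (2). From the broadcast, every device computes
$$
\hat\chi=\tau b\,s\,\Delta\hat M\,\mathbf 1\{sM^t<0\},\qquad \hat r=-s\,\Delta\hat W+\hat\chi.\tag{7}
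$$
6. Device $n$ updates
$$
e_n^{t+1}=(1-\nu)e_n^t+\gamma A^t\bar g_n-sS_nr_n+s\,h_n^{-s}\hat\chi.\tag{8}
$$
   On the coordinates where $\hat r>0$, it then sets $h_n^s\leftarrow S_nr_n/\hat r$.

The rule costs three extra vectors per device and $L-1$ extra mini-batch gradient evaluations per round. It uses no extra samples or messages.

## V. Design of the Shared Sparse Mask

### A. Deviation from a Centralized Reference

The mask in [1] is chosen to reduce a one-round deviation from a centralized method. The balanced mask controls the deviation accumulated over all rounds. Define the reference sequence by $Y^0=W^0$ and
$$
Y^{t+1}=Y^t-\gamma A^t\sum_np_n\bar g_n+\nu(W^t-Y^t).\tag{9}
$$
It takes a dense gradient step using every sample of the round, with a weak pull towards $W^t$. It is used only in the analysis.

**Theorem 1.** *Let Assumptions 1, 2 and 3(a) hold, and let $\rho\gamma\le1$. For every $t\ge0$, Algorithm 1 satisfies $\mathbb E\|W^t-Y^t\|^2\le\gamma^2\Xi^2$, where*
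$$
\Xi=\frac{8\kappa G\sqrt d}{\alpha c}\Big(4Nb+\frac{3L}{c}+6\ln\frac{25}{\rho\gamma}\Big).\tag{10}
$$

*Proof:* See Section VIII.

**Remark 1.** Sparsification, heterogeneous denominators and the correlation between Adam's two moments each bias a single round. Theorem 1 shows that these biases do not accumulate.

### B. The Error Floor of the Top-$k$ Mask

**Proposition 1.** *Let $S_n$ be the Top-$k$ mask of $\Delta W_n$, as in [1].*

*(a) For $k<d$ and $\rho,G,\sigma_g,\epsilon>0$, there is an instance with two devices and exact gradients that satisfies Assumptions 1–3 and on which, for all $\eta,\beta_1,\beta_2,L$ and $t$,*
$$\|\nabla F(W^t)\|^2\ge\tfrac12(d-k)\min\{\sigma_g^2/k,\;G^2,\;\epsilon\}.$$

*(b) Under Assumptions 1–3, with $\Sigma^2=\sigma_l^2/B+(\sigma_g+\varrho)^2$ and $\theta=\min\{\beta_1,\kappa b/L\}$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W^t)\|^2\le\frac{6\kappa^2\Sigma^2}{\alpha}+12\theta^2dG^2+\frac{3\kappa^2}{\alpha}\Psi,\tag{11}
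$$
*where $\Psi=\frac{2\Delta_F}{\tau LT}+\frac{bdG^2}{LT}+\big(1+\frac{4b}{L}\big)G\sqrt d\,\varrho$.*

*Proof:* See Section IX.

**Remark 2.** Part (a) is a counterexample to [1, Proposition 2]. The two parts also determine the floor in one regime. Suppose that $\sigma_l=0$, $\alpha\le1/2$, $\sigma_g^2/k\le G^2\le\epsilon$, and $L$ is large enough that $\theta^2\le\sigma_g^2/(kG^2)$. As $\eta\to0$ and $\eta T\to\infty$, the worst-case floor then lies between $\sigma_g^2/(4\alpha)$ and $24\sigma_g^2/\alpha$.

## VI. Convergence Analysis

Write $\|x\|_A^2=\sum_jA_jx_j^2$. The following is our main result.

**Theorem 2 (non-convex losses).** *Let Assumptions 1, 2 and 3(a) hold. Take any $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, $L\ge1$ and $1\le k\le d$, and any $\eta>0$ with $\rho\gamma\le1$. Then Algorithm 1 satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W^t)\|_{A^t}^2\le\frac{4\Delta_F}{\gamma T}+\frac{2\rho\gamma\sigma_l^2}{NBL}+\frac{10}{a_0}\rho^2\gamma^2\Xi^2.\tag{12}
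$$

*Proof:* See Section X.

**Remark 3.** Every term in (12) vanishes when $\eta\to0$ and $\eta T\to\infty$. In particular, the learning rate $\eta=\Theta(1/(L^2\sqrt T))$ proposed in [1] now gives the rate $\mathcal O(1/\sqrt T)$.

**Proposition 2 (linear speedup).** *In Theorem 2, let $A^t=1$, $\sigma_l>0$ and $T\ge2\rho\Delta_FNBL/\sigma_l^2$. Choose $\eta$ so that $\gamma=\sqrt{2\Delta_FNBL/(\rho\sigma_l^2T)}$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W^t)\|^2\le4\sqrt{\frac{2\rho\Delta_F\sigma_l^2}{NBLT}}+\frac{20\rho\Delta_FNBL\,\Xi^2}{\sigma_l^2\,T},\tag{13}
$$
*where $\Xi=\mathcal O(\ln T)$ when the other parameters are fixed.*

*Proof:* See Section X.

**Remark 4.** The first term of (13) matches, up to an absolute constant, the bound for centralized SGD with all $NBLT$ samples [21]. That order is optimal among dimension-free guarantees under bounded variance [22]. We do not claim a matching lower bound at fixed $d$ and $G$.

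The second term of (13) can be large. It is polynomial in $L$ for $\beta_1=1-1/L$ with $L\ge2$, since then $c\ge1/(3L)$. For fixed $\beta_1$ it is exponential in $L$. The next result shows that some exponential dependence is necessary.

**Proposition 3.** *Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon,G,\rho>0$. There are $\mu,c',L_0>0$ and a convex instance with $d=1$, identical devices and batch size one that satisfies Assumptions 1–3 and has the following properties for every $\eta>0$.*

*(a) If $L\ge L_0$, then under any mask rule, $F'(W^t)=\mu$ for all $t\le T$ with probability at least $1-NT\exp(-c'L)$.*

*(b) If $N=1$ and every update is uploaded, then $F'(W^t)=\mu$ with probability at least $1-\exp(-c'Lt)$ whenever $Lt\ge L_0$.*

*Proof:* See Section XI.

**Remark 5.** By part (b), dense FedAdam can fail for every choice of hyperparameters, while Theorem 2 covers the same instance. Withholding updates is therefore what restores convergence.

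**Remark 6.** We give no analogue of the Polyak–Łojasiewicz (PŁ) bound [1, Theorem 3], because only constant functions satisfy its hypotheses. A global PŁ inequality and Assumption 2 make $F$ bounded above. Smoothness then gives $\|\nabla F\|^2\le2\rho(\sup F-F)$. Applying the PŁ inequality along a maximizing sequence yields $\sup F=\inf F$.

## VII. Conclusion

The choice of the shared sparse mask alone removes the error floor of FedAdam-SSM for all fixed Adam hyperparameters, and gives the leading term of uncompressed mini-batch SGD. Neither the Top-$k$ mask nor dense uploads achieve this.

Two directions remain. First, the analysis keeps the bounded gradients and full participation of [1]. Second, the remainder has large constants and we report no experiments, so performance at practical horizons is untested.

## References

[1] X. Deng, J. Li, K. Wei, L. Shi, Z. Xiong, M. Ding, W. Chen, S. Jin, and H. V. Poor, "Towards communication-efficient federated learning via sparse and aligned adaptive optimization," arXiv:2405.17932.

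[2] D. Alistarh et al., "The convergence of sparsified gradient methods," NeurIPS, 2018.

[3] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," JMLR, 2023.

[4] F. Seide et al., "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," Interspeech, 2014.

[5] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[6] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165.

[7] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," NeurIPS, 2022.

[8] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," Adv. Appl. Probab., 1982.

[9] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

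[10] S. Taniguchi et al., "ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate," NeurIPS, 2024.

[11] Y. Zhang et al., "Adam can converge without any modification on update rules," NeurIPS, 2022.

[12] J. Wang et al., "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305.

[13] Y. Sun et al., "Efficient federated learning via local adaptive amended optimizer with linear speedup," arXiv:2308.00522.

[14] K. Liang, L. Chen, B. Liu, and Q. Liu, "Cautious optimizers: Improving training with one line of code," arXiv:2411.16085.

[15] D. Chang and G. Yuan, "MGUP: A momentum-gradient alignment update policy for stochastic optimization," arXiv:2606.17526.

[16] Y. Wang, L. Lin, and J. Chen, "Communication-efficient adaptive federated learning," ICML, 2022.

[17] X. Li and P. Li, "Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation," ICML, 2023.

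[18] Z. Cheng and M. Glasgow, "Convergence of distributed adaptive optimization with local updates," ICLR, 2025.

[19] W. Liu et al., "LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication," TMLR, 2026.

[20] A. Iacob et al., "DES-LOC: Desynced low communication adaptive optimizers for training foundation models," arXiv:2505.22549.

[21] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

[22] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

---

# Supplementary Material

## VIII. Proof of Theorem 1

By linearity, $\hat\chi=\sum_np_nS_n\chi_n$ and $\hat r=\sum_np_nS_nr_n$. Three facts follow in each coordinate.

- By (C3), $\hat\chi\ge0$.
- By (C2), $\hat r>0$ exactly when some device uploads that coordinate.
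- The shares satisfy $h_n^\pm\ge0$ and $\sum_np_nh_n^\pm=1$, so $h_n^\pm\le1/p_n$.

Let $\bar e^t=\sum_np_ne_n^t$. Averaging (8) and using (7) gives
$$\bar e^{t+1}=(1-\nu)\bar e^t+\gamma A^t\sum_np_n\bar g_n+\Delta\hat W.$$
By (9), $W^t-Y^t$ obeys the same recursion and also starts at zero. Thus $W^t-Y^t=\bar e^t$, and it suffices to bound each balance.

We use three lemmas. **Lemma 1** shows that useful updates occur often enough, **Lemma 2** turns this into a drift bound, and **Lemma 3** controls the transfers.

Fix a device $n$ and define
$$
\delta^t=\sum_{l=2}^L(1-\beta)\beta^{L-l}\,\mathbb E_t\big|\nabla F_n(w_n^{l-1})-\nabla F_n(W^t)\big|\in\mathbb R^d.
$$
Jensen's inequality and (4) give $\|\delta^t\|\le\varrho$.

Now fix a coordinate $j$. We drop the index $j$, and drop $n$ where no confusion arises. Put
$$\mu=\nabla_jF_n(W^t),\qquad \omega=\frac{\tau}{\kappa\gamma}=\frac{8}{\alpha c}.$$
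Let $z^0=0$ and $z^l=\beta z^{l-1}+(1-\beta)g^l$. Define
$$\zeta_l=z^l\,\mathbf 1\{z^1,\dots,z^l>0\},\qquad \zeta=\zeta_L\in[0,G].$$

**Lemma 1.** *(a) If $s=+1$ and $\zeta>0$, then (C3) holds and $r_n\ge\omega\gamma\zeta$. (b) $\mathbb E_t\zeta\ge c\,\mathbb E_tg^1_+-\mu_--\delta^t$.*

*Proof:* (a) Suppose first that $\beta_1>0$. Then $m^l=\beta_1^lM^t+z^l$ with every $z^l>0$, which gives (C3). Since $\sum_{l=1}^L\beta_1^l=b(1-\beta_1^L)$, (4) gives
$$-\Delta W_n\ge\frac\tau\kappa\zeta-\tau b(1-\beta_1^L)M^t_-.$$
If $M^t\ge0$, the last term and $\chi_n$ are both zero. If $M^t<0$, then $\chi_n=\tau b\big((1-\beta_1^L)M^t_-+z^L\big)$. In both cases $r_n\ge\tau\zeta/\kappa=\omega\gamma\zeta$.

Suppose next that $\beta_1=0$. Then (C3) is automatic, and $r_n\ge\tau x_L/\kappa$, where $x_l=\sum_{i\le l}(g^i_+-\kappa g^i_-)$. We show $(1-\beta)x_l\ge z^l$ by induction from $l=0$.

- If $g^l\ge0$, then $(1-\beta)x_l\ge z^{l-1}+(1-\beta)g^l\ge z^l$.
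- If $g^l<0$, then $(1-\beta)x_l\ge z^{l-1}+\kappa(1-\beta)g^l\ge\kappa z^l\ge z^l$, because $\kappa\beta\le1$.

Hence $x_L\ge\zeta$, which proves (a).

(b) We have $\zeta_1=(1-\beta)g^1_+$. For $l\ge2$,
$$
\zeta_l=\mathbf 1\{\zeta_{l-1}>0\}\big(\beta\zeta_{l-1}+(1-\beta)g^l\big)_+\ge\beta\zeta_{l-1}+(1-\beta)\mathbf 1\{\zeta_{l-1}>0\}g^l.
$$
The indicator is determined before the $l$-th batch is drawn, so
$$\mathbb E_t\big[\mathbf 1\{\zeta_{l-1}>0\}g^l\big]\ge-\mu_--\mathbb E_t|\nabla_jF_n(w_n^{l-1})-\mu|.$$
Unroll the recursion and use $\sum_l(1-\beta)\beta^{L-l}\le1$. ∎

Let $I=S_n\mathbf 1\{s=+1\}$ and $\phi=\bar g_n-\omega I\zeta$. Note that $\phi\le G$.

**Lemma 2.** *If $e^t>0$, then $\mathbb E_t\exp(y\phi)\le\exp(2y\delta^t/c)$ for every $y\in[0,1/(4\omega G)]$ known at the start of round $t$.*

*Proof:* Condition on the mini-batches and suppose $\zeta>0$. With probability $1/2$ we have $s=+1$. The coordinate is then eligible by Lemma 1(a), and it is selected with probability at least $\alpha$. Therefore $\mathbb E_t[I\zeta]\ge\frac\alpha2\mathbb E_t\zeta$.

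Each of the $L$ terms of $\bar g_n$ has the conditional law of $g^1$. Hence $\mathbb E_t\bar g_n^2\le G\,\mathbb E_t|g^1|$, and
$$\mathbb E_t\phi^2\le2G\,\mathbb E_t|g^1|+2\omega^2G\,\mathbb E_t[I\zeta].$$
Write $x=\mathbb E_tg^1_+$, so that $\mathbb E_t|g^1|=2x-\mu$. Put $Q=\mu+\frac{2x-\mu}{2\omega}$. Then
$$
\mathbb E_t\phi+y\,\mathbb E_t\phi^2\le Q-\frac\omega2\mathbb E_t[I\zeta]\le Q-\frac2c\mathbb E_t\zeta.
$$
We bound $Q$ by Lemma 1(b), using $\omega\ge\omega c\ge8$.

- If $\mu\ge0$, then $\mu\le x$, so $Q\le2x\le\frac2c(\mathbb E_t\zeta+\delta^t)$.
- If $\mu<0$, then $Q\le-\frac{15}{16}\mu_-+\frac18(\mathbb E_t\zeta+\delta^t+\mu_-)\le\frac2c(\mathbb E_t\zeta+\delta^t)$.

Thus $\mathbb E_t\phi+y\,\mathbb E_t\phi^2\le2\delta^t/c$. Since $y\phi\le1$, the inequality $\exp(u)\le1+u+u^2$ for $u\le1$ completes the proof. ∎

The next quantity bounds the positive transfers that the device can still receive through its current share. With $h_n^-$ taken at the start of round $t$, define
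$$
P^t=\tau b\,h_n^-(G-M^t)\mathbf 1\{M^t<0\}\in\Big[0,\frac{2\tau bG}{p_n}\Big],\qquad R_n=\frac{2\tau bG}{p_n}+\tau G(L+2b).
$$

**Lemma 3.** *If $s=-1$ and $S_n=1$, then $e^t<0$ and $e^{t+1}+P^{t+1}\le R_n+\gamma G$. In all other cases,*
$$e^{t+1}+P^{t+1}\le(1-\nu)e^t+P^t+\gamma A^t\phi.$$

*Proof:* *Case $s=-1$, $S_n=1$.* Condition (C1) gives $e^t<0$. By (8) and $\hat\chi\ge0$, we have $e^{t+1}\le\gamma G+r_n$. By (4) and (6), $r_n\le\tau G(L+2b)$. Adding the upper bound on $P^{t+1}$ gives the claim.

*Case $s=-1$, $S_n=0$.* Here $\phi=\bar g_n$ and $e^{t+1}\le(1-\nu)e^t+\gamma A^t\phi$. If another device uploads the coordinate, then $h_n^-$ becomes zero and $P^{t+1}=0$. If no device does, then $P^{t+1}=P^t$.

*Case $s=+1$.* By (C2) and Lemma 1(a), $Ir_n\ge\gamma A^t\omega I\zeta$. Hence
$$e^{t+1}\le(1-\nu)e^t+\gamma A^t\phi+h_n^-\hat\chi.$$
The share $h_n^-$ is unchanged in this round. It remains to show $h_n^-\hat\chi+P^{t+1}\le P^t$.

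- If $\beta_1=0$, all three terms vanish.
- If $\beta_1>0$ and $M^t\ge0$, then (C3) gives $M^{t+1}\ge0$, and again all three vanish.
- If $M^t<0$, then $h_n^-\hat\chi=\tau bh_n^-(M^{t+1}-M^t)$ and $P^{t+1}\le\tau bh_n^-(G-M^{t+1})$. Their sum is at most $P^t$. ∎

We now bound the balance. Let $U^0=0$ and $U^{t+1}=(1-\nu)U^t+2\gamma\delta^t/c$. Then $U^t\ge0$. As a vector over all coordinates,
$$\|U^t\|\le\frac{2\gamma\varrho}{c\nu}=\frac{2\tau LG\sqrt d}{c}.$$
Set $X^t=e^t+P^t-R_n-U^t$ and $\lambda=1/(4\omega\gamma G)$. In the first case of Lemma 3, $X^{t+1}\le\gamma G$. In the other cases, $P^t\le R_n$ gives
$$
X^{t+1}\le(1-\nu)X^t+\gamma A^t\phi-2\gamma\delta^t/c.\tag{14}
$$

If $\lambda X^t\ge1$, then $e^t>0$, so (14) holds. Lemma 2 with $y=\lambda\gamma A^t$ yields
$$\mathbb E_t\exp(\lambda X^{t+1})\le\exp\big((1-\nu)\lambda X^t\big)\le\exp(-\nu)\exp(\lambda X^t).$$
If $\lambda X^t<1$, then in every case $\lambda X^{t+1}\le1+\lambda\gamma G\le33/32<\ln3$. Therefore
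$$\mathbb E\exp(\lambda X^{t+1})\le\exp(-\nu)\,\mathbb E\exp(\lambda X^t)+3.$$
Since $X^0<0$ and $1-\exp(-\nu)\ge\nu/2$, we get $\mathbb E\exp(\lambda X^t)\le6/\nu$ for all $t$.

Markov's inequality gives $\Pr\big(\lambda X^t>\ln(6/\nu)+u\big)\le\exp(-u)$ for $u\ge0$. Using $1/\lambda=4\tau G/\kappa\le4\tau G$, we obtain
$$
\big(\mathbb E(X^t_+)^2\big)^{1/2}\le\frac{\ln(6/\nu)+\sqrt2}{\lambda}\le4\tau G\ln\frac{25}{\nu}.
$$
Moreover, $e^t\le R_n+U^t+X^t_+$.

The rules for this coordinate are unchanged if we reverse the signs of $g,\bar g,m,M,\Delta W,e,s$ and exchange $h^+$ with $h^-$. The same argument therefore bounds $-e^t$, with the same $R_n$ and $U^t$. It follows that $(|e^t|-R_n-U^t)_+$ has root mean square at most $4\sqrt2\,\tau G\ln(25/\nu)$.

Returning to vectors, Minkowski's inequality gives
$$
\big(\mathbb E\|e_n^t\|^2\big)^{1/2}\le\sqrt d\,R_n+\tau G\sqrt d\Big(\frac{2L}{c}+6\ln\frac{25}{\nu}\Big).
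$$
Average over $n$ with weights $p_n$. Since $\sum_np_nR_n\le\tau G(4Nb+L/c)$ and $\tau=8\kappa\gamma/(\alpha c)$, we obtain $(\mathbb E\|\bar e^t\|^2)^{1/2}\le\gamma\Xi$. ∎

## IX. Proof of Proposition 1

**(a)** We adapt the cancellation example of [2]. Let $a=\min\{G,\sigma_g/\sqrt k\}$ and $a'=a\sqrt{\epsilon/(a^2+\epsilon)}$. Take equal weights, $W^0=0$, and
$$
F_n(w)=(-1)^na\sum_{j\le k}w_j+\frac{a'^2}{\rho}\sum_{j>k}\sin\frac{\rho w_j}{a'},\qquad n=1,2.
$$
Assumptions 1–3 hold, and $F$ is bounded below.

We show by induction that $W^t=M^t=0$, that $V^t_j\le a^2$ for $j\le k$, and that $V^t_j=0$ for $j>k$. Put $C=\eta\sum_{l=1}^L(1-\beta_1^l)$.

- For $j\le k$, we have $m^l=(-1)^n(1-\beta_1^l)a$ and $v^l\le a^2$. So $|\Delta W_{n,j}|\ge Ca/\sqrt{a^2+\epsilon}$.
- For $j>k$, we have $|m^l|\le(1-\beta_1^l)a'$ and $v^1>0$. So $|\Delta W_{n,j}|<Ca'/\sqrt\epsilon=Ca/\sqrt{a^2+\epsilon}$.

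Both devices thus select the first $k$ coordinates. Their model and first-moment updates cancel there, which completes the induction. Finally, $\|\nabla F(0)\|^2=(d-k)a'^2\ge\frac12(d-k)\min\{a^2,\epsilon\}$.

**(b)** Write $g=\nabla F(W^t)$, $u_n=-\Delta W_n$ and $\bar m_n=u_n/\sum_l\tau_l$. In each coordinate, $2gm\ge m^2-(m-g)^2$. Cauchy–Schwarz and (4) then give
$$2gu_n\ge\frac{u_n^2}{\tau L}-\tau\sum_l(m_n^l-g)^2.$$
Also $\|S_nu_n\|^2\ge\alpha\|u_n\|^2\ge\alpha(\tau L/\kappa)^2\|\bar m_n\|^2$. Hence
$$
2\langle g,S_nu_n\rangle\ge\frac{\alpha\tau L}{\kappa^2}\|\bar m_n\|^2-\tau\sum_l\|S_n(m_n^l-g)\|^2.\tag{15}
$$

By convexity, $(m_n^l-g)^2\le\beta_1(m_n^{l-1}-g)^2+(1-\beta_1)(g_n^l-g)^2$. Sum this over $l$ and over the selected coordinates, and apply Jensen's inequality to (2). This gives
$$
\sum_{n,l}p_n\|S_n(m_n^l-g)\|^2\le\sum_{n,l}p_n\|g_n^l-g\|^2+b\big(\|M^t-g\|^2-\|M^{t+1}-g\|^2\big).\tag{16}
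$$
We also use three estimates.

- For each $l$, $\sum_np_n\mathbb E\|g_n^l-g\|^2\le\Sigma^2$.
- $\|M^{t+1}-g\|^2\ge\|M^{t+1}-\nabla F(W^{t+1})\|^2-4G\sqrt d\,\varrho$.
- By smoothness, $2\sum_np_n\langle g,S_nu_n\rangle\le2F(W^t)-2F(W^{t+1})+\tau LG\sqrt d\,\varrho$.

Combine these with (15) and (16), and sum over $t$. Since $\|M^0-\nabla F(W^0)\|^2\le dG^2$,
$$
\frac1T\sum_{t<T}\sum_np_n\mathbb E\|\bar m_n\|^2\le\frac{\kappa^2}{\alpha}(\Sigma^2+\Psi).\tag{17}
$$

Next write $m_n^l-g=\beta_1^l(M^t-g)+\iota_n^l$, where $\iota_n^l=(1-\beta_1)\sum_{i\le l}\beta_1^{l-i}(g_n^i-g)$. Jensen's inequality gives $\sum_np_n\mathbb E\|\iota_n^l\|^2\le\Sigma^2$. The weights $\tau_l/\sum_i\tau_i$ sum to one and are at most $\kappa/L$. Therefore
$$\|g\|^2\le3\|\bar m_n\|^2+12\theta^2dG^2+\frac{3\kappa}{L}\sum_l\|\iota_n^l\|^2.$$
Averaging, and using (17) and $\kappa\le\kappa^2/\alpha$, gives (11). ∎

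## X. Proof of Theorem 2 and Proposition 2

Write $A=A^t$, $\varsigma^2=\sigma_l^2/(NBL)$ and $u=\nabla F(W^t)-\rho\bar e^t/A$.

The vector $\sum_np_n\bar g_n$ averages $NBL$ conditionally independent sample gradients at $W^t$. By (9), $Y^{t+1}-Y^t$ therefore has conditional mean $-\gamma Au$ and conditional variance at most $\gamma^2\varsigma^2$. Smoothness and $\|Au\|^2\le\|u\|_A^2$ give
$$
\mathbb E_tF(Y^{t+1})\le F(Y^t)-\gamma\langle\nabla F(Y^t),Au\rangle+\frac{\rho\gamma^2}{2}\big(\|u\|_A^2+\varsigma^2\big).
$$
Apply the identity $2\langle x,Au\rangle=\|x\|_A^2+\|u\|_A^2-\|x-u\|_A^2$ with $x=\nabla F(Y^t)$. Because $W^t-Y^t=\bar e^t$,
$$\|\nabla F(Y^t)-u\|_A\le\rho\big(1+a_0^{-1/2}\big)\|\bar e^t\|\le2\rho a_0^{-1/2}\|\bar e^t\|.$$
With $\rho\gamma\le1$, this yields
$$
\mathbb E_tF(Y^{t+1})\le F(Y^t)-\frac\gamma2\|\nabla F(Y^t)\|_A^2+\frac{2\gamma\rho^2}{a_0}\|\bar e^t\|^2+\frac{\rho\gamma^2\varsigma^2}{2}.
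$$
Summing over $t$ and applying Theorem 1 gives
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(Y^t)\|_{A^t}^2\le\frac{2\Delta_F}{\gamma T}+\rho\gamma\varsigma^2+\frac{4\rho^2\gamma^2\Xi^2}{a_0}.
$$
Now (12) follows from $\|\nabla F(W^t)\|_A^2\le2\|\nabla F(Y^t)\|_A^2+2\rho^2\|\bar e^t\|^2$.

For Proposition 2, the condition on $T$ is equivalent to $\rho\gamma\le1$. Substituting the stated $\gamma$ and $a_0=1$ into (12) gives (13). ∎

## XI. Proof of Proposition 3

We use rare large gradients, as in [9]. Let
$$\vartheta=(1-\beta_1)\Big(1-\Big(1+\frac{(1-\beta_2)G^2}{4\epsilon}\Big)^{-1/2}\Big)\in(0,1).$$
Choose a rational $\pi>0$ with $\pi\big(2+\frac{3G^2}{2\epsilon}\big)\le\vartheta/4$, and put $a=(1-\vartheta/4)\pi G$.

Let $\xi=G$ with probability $\pi$, which we call a spike, and let $\xi=-a$ otherwise. Then $\mu:=\mathbb E\xi\in(0,\pi G]$. Take $W^0=0$ and
$$F'(w)=\min\{\mu,(\mu+\rho w)_+\},\qquad f(w,\xi)=F(w)+(\xi-\mu)w.$$
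The function $F$ is convex, $\rho$-smooth and bounded below, and $F'=\mu$ on $[0,\infty)$. At every $w$, a spike gradient lies in $[G/2,G]$, and any other gradient lies in $[-2\pi G,-a]$. So the assumptions hold with $\sigma_l=G$ and $\sigma_g=0$.

Run $K$ Adam steps from any state with $|m^0|\le G$ and $0\le v^0\le G^2$. Put
$$y_l=\sqrt{\frac{\epsilon}{v^l+\epsilon}}\in\Big[1-\frac{v^l}{2\epsilon},1\Big],\qquad \psi_i=(1-\beta_1)\sum_{l=i}^K\beta_1^{l-i}y_l\in[0,1].$$
Unrolling the first moment gives
$$
\frac{w^0-w^K}{\tau}\le bG+\sum_i\psi_ig^i,\qquad \sum_i\psi_i=\sum_l(1-\beta_1^l)y_l\ge K-b-\frac1{2\epsilon}\sum_lv^l.
$$
A spike at step $i$ forces $v^i\ge(1-\beta_2)G^2/4$, and hence $\psi_i\le1-\vartheta$.

Let $c'=\vartheta^2\pi/48$. By the Chernoff bound, with probability at least $1-\exp(-c'K)$ there are at most $(1+\vartheta/4)\pi K\le2\pi K$ spikes. On this event,
$$\sum_lv^l\le\frac{G^2}{1-\beta_2}+\sum_l(g^l)^2\le\frac{G^2}{1-\beta_2}+3\pi G^2K.$$
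By the choice of $\pi$, the weights $\psi_i$ of the steps without a spike then sum to at least $(1-\vartheta/4)K-C_1$, where $C_1=b+\frac{G^2}{2\epsilon(1-\beta_2)}$. With $C_2=bG+aC_1$,
$$
\frac{w^0-w^K}{\tau}\le C_2+\pi GK\Big[(1-\vartheta)\Big(1+\frac\vartheta4\Big)-\Big(1-\frac\vartheta4\Big)^2\Big]\le C_2-\frac{\vartheta\pi GK}{4}.
$$
Thus $w^K\ge w^0$ on this event whenever $K\ge L_0:=4C_2/(\vartheta\pi G)$.

For (a), take $K=L$ and a union bound over the $NT$ local runs. With the stated probability, every $\Delta W_n$ is nonnegative. Then $W^t\ge0$ for all $t\le T$, whatever the masks are.

For (b), the first $t$ rounds form one Adam run with $K=Lt$ steps, so $W^t\ge0$ with the stated probability. ∎
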